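\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Algoname}{RoBET-$\phi$}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Pur}{\Pi^{\mathrm{pur}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ex}{\mathrm{ex}}
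\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Minimax Regret for Robust Multi-Agent Learning with General Function Approximation under Every $\phi$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust Markov games (DRMGs) model agents who learn in a nominal environment and are judged under worst-case dynamics. The existing regret analysis for general-sum DRMGs with general function approximation assumes that the dual loss of the robust Bellman operator is uniformly bounded. For the usual divergences, this assumption breaks down when a bad transition is rare. We remove it and determine the minimax regret for every $\phi$-divergence and every radius. Our algorithm, {\Algoname}, tests Bellman consistency by betting against the dual loss. With well-specified classes, its Nash, correlated and coarse correlated regret over $K$ episodes of length $H$ is
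$\mathcal O\big(H\,\Phi(\iota/(HK))\sqrt{dK\iota}\big)$.
Here $d$ is the robust multi-agent decoupling coefficient, $\iota$ is the log-size of the classes, and $\Phi$ is an explicit function that measures how far the uncertainty set can inflate a rare event. Once $d$ and $\iota$ exceed $H$ by logarithmic factors, we prove a lower bound that matches in $K$, $H$, $d$, $\iota$, $\phi$ and the radius, up to a universal constant. The rate is $H\sqrt{(1+\sigma)dK\iota}$ for $\chi^2$ balls of radius $\sigma$. It scales as $K^{1/\alpha}$ for Cressie--Read balls of order $\alpha\in(1,2)$, and as $K/\log K$ for KL balls. For these divergences, an exact dual class also makes Bellman completeness of the value class unnecessary.
\end{abstract}

\section{Introduction}

Policies for multi-agent systems are often trained in one environment and used in another. Distributionally robust Markov games (DRMGs) account for this by letting each agent evaluate a joint policy under the least favorable kernel in a divergence ball around the nominal one \cite{iyengar,kardes,zhang}. In the online problem the agents observe only nominal trajectories. When the state and joint action spaces are large, they must also generalize through a function class.

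Ghosh, Atia and Wang \cite{source} recently formulated this problem for general-sum games and general function classes. They introduced the robust multi-agent decoupling coefficient (robust MADC), and their main theorem states a regret bound of order
\begin{equation}\label{eq:source}
d_{\max}\sqrt K+Hd_{\max}+HB^2\sqrt{K\log(|\cF||\cG||\Pur|KHm/\delta)}+\varepsilon .
\end{equation}
Here $d_{\max}$ is the largest robust MADC among the $m$ agents. The theorem assumes that a finite value class $\cF$ is Bellman complete, that a finite dual class $\cG$ solves the dual problems up to $\varepsilon$, and that the dual loss is uniformly bounded by $B$.

The last assumption excludes the situations in which robustness matters most. An adversary with a $\chi^2$ or KL budget can turn a rare failure into a much more likely one, and the optimal dual loss diverges as the nominal probability of that failure tends to zero. Thus $B$ depends on the unknown kernel, and a bound in terms of $B$ does not say what a given uncertainty set costs the learner. This leads to the following question.

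\textbf{\textit{If the dual loss is not assumed bounded, what is the best possible regret in online DRMGs with general function approximation, and how does it depend on the divergence?}}

We answer it up to universal constants. Our contributions are the following.

\medskip\noindent
\textbf{A regret bound without bounded dual losses.}
Let $\kappa(p)$ be the largest probability that the adversary can give to an event of nominal probability $p$, and let $\Phi(t)=\sup_{p\ge t}\kappa(p)/\sqrt p$. For every divergence, {\Algoname} has regret
\[
\mathcal O\Big(H\,\Phi\big(\tfrac{\iota}{HK}\big)\sqrt{dK\iota}+HK\sqrt{d\varepsilon}\Big)
\]
(Theorem~\ref{thm:upper}). The dual loss may be arbitrarily large or infinite. If it is bounded by $B$, then $\Phi$ can be replaced by $\sqrt{1+B/H}$. The dependence on the robust MADC thus drops from linear to square root, and the dependence on $B$ from $B^2$ to $\sqrt B$.

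\medskip\noindent
\textbf{A matching lower bound for every divergence.}
The first term is optimal in all of its parameters at once, including the horizon and the radius (Theorem~\ref{thm:lower}). A second construction shows that the product $\sqrt{d\iota}$ and the term $K\sqrt{d\varepsilon}$ are needed even with bounded dual losses (Theorem~\ref{thm:lower2}). In these two respects \eqref{eq:source} requires correction.

\medskip\noindent
\textbf{Weaker representation conditions.}
For KL, $\chi^2$ and Cressie--Read balls, the robust backup is an affine function of the optimal dual variables. With an exact dual class, realizability therefore suffices in place of completeness. Our bound also extends to infinite value and dual classes, a case left open in \cite{source} (Corollary~\ref{cor:classes}).

\section{Related Work}

\textbf{Robust learning with general function approximation.}
Representing dual variables by a function class is due to Panaganti et al.\ \cite{panaganti}, who worked offline. The idea was brought to online robust MDPs in \cite{ghosh} and to general-sum games in \cite{source}, the work closest to ours. Zhou and Wei \cite{zhou} subsequently treated zero-sum games. They bound a one-sided value regret, assuming an occupancy-transfer condition and budgets for estimating the operator. All of these analyses use bounded dual losses. Cheng et al.\ \cite{cheng} avoid completeness in an offline problem by learning a smooth transition density.

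\textbf{Tabular and linear robust games.}
Online guarantees are available for tabular \cite{farhat} and linear \cite{zheng,gai} models. Wang \cite{wang} removes the dependence on the number of joint actions, given a generative model and total variation (TV) balls. Lu et al.\ \cite{lu} and He et al.\ \cite{he} show that online robust learning is hard when the adversary steers toward states that nominal trajectories seldom visit. In our setting that difficulty is charged to the robust MADC. We determine the cost that remains once the robust MADC is fixed.

\textbf{Non-robust learning with function approximation.}
Decoupling coefficients go back to \cite{dann}. Our outer loop, an equilibrium of optimistic payoffs over pure policies, is that of MAMEX \cite{xiong}. Confidence sets built with an auxiliary class of backups are as in GOLF \cite{jin}. Ye et al.\ \cite{ye} handle heavy-tailed rewards of finite variance in contextual bandits with Catoni's estimator. Our dual losses need not have bounded variance.

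\textbf{Estimating a single robust mean.}
Duchi and Namkoong \cite{duchi} give rates for Cressie--Read balls, and Li \cite{li} relates the sample complexity to the growth of $\phi$. The rare-event mechanism behind $\Phi$ is already present in these scalar problems. The link between minimax rates and continuity in Hellinger distance is due to Donoho and Liu \cite{donoho}, and estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{birge}. Log-wealth statistics have been used for means \cite{honda,waudby} and, together with duality, for CVaR \cite{agrawal}. We combine these ideas to learn conditional robust means from adaptive data in which no state need be seen twice.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

A DRMG has $m$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ and horizon $H$. The rewards $r_{i,h}:\mathcal S\times\mathcal A\to[0,1]$ and the initial distribution $\rho_0$ are known. The nominal kernel $P^\star$ is unknown. We write $x=(s,\bm a)$.

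The generator $\phi:[0,\infty)\to\mathbb R$ is convex and continuous with $\phi(1)=0$. Subtracting a supporting line does not change the divergence, so we take $\phi\ge0$. Agent $i$ has radius $\sigma_i>0$, and $\sigma=\max_i\sigma_i$. As in \cite{source}, its uncertainty set is a product over $(h,x)$ of balls
$\{P\ll P_h^\star(\cdot|x):D_\phi(P\|P_h^\star(\cdot|x))\le\sigma_i\}$.

\textbf{Robust value functions.}
For a finitely supported law $\sQ$ on $[0,H]$, define the robust mean
\begin{equation}\label{eq:primal}
\cR_i(\sQ)=\min\big\{\E_{v\sim\sQ}[w(v)v]:\ w\ge0,\ \E_\sQ w=1,\ \E_\sQ\phi(w)\le\sigma_i\big\}.
\end{equation}
For $V:\mathcal S\to[0,H]$, let $\sQ^V_{h,x}$ be the law of $V(s')$ under $s'\sim P_h^\star(\cdot|x)$. By Jensen's inequality, the adversary loses nothing by using a density that depends only on $V(s')$. The robust backup is therefore
\[
\cT_{i,h}V(x)=r_{i,h}(x)+\cR_i(\sQ^V_{h,x}),
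\]
which is $1$-Lipschitz in $V$ for the supremum norm. For a Markov joint policy $\pi$, the robust values satisfy $Q^\pi_{i,h}=\cT_{i,h}V^\pi_{i,h+1}$ and $V^\pi_{i,h}(s)=\E_{\bm a\sim\pi_h(\cdot|s)}Q^\pi_{i,h}(s,\bm a)$, with $V^\pi_{i,H+1}=0$ \cite{iyengar}. Put $J_i(\pi)=\E_{\rho_0}V^\pi_{i,1}$, and let $\mu_h^\pi$ be the nominal law of $x_h$ under $\pi$.

\textbf{DRMG equilibria.}
Agent $i$ has a finite set $\Pur_i$ of Markov policies, called pure, and $\Pur=\prod_i\Pur_i$. In episode $k$ the learner selects a distribution $\varpi^k$ on $\Pur$, draws $\pi^k\sim\varpi^k$, and runs $\pi^k$ under $P^\star$.

\begin{defi}[Robust regret]\label{def:regret}
Let
\[
\Gap(\varpi)=\max_i\max_{\varsigma}\E_{\pi\sim\varpi}\big[J_i(\varsigma(\pi_i),\pi_{-i})-J_i(\pi)\big],
\qquad \Reg(K)=\sum_{k=1}^K\Gap(\varpi^k).
\]
For correlated equilibria (CE), $\varsigma$ ranges over all maps $\Pur_i\to\Pur_i$. For coarse correlated equilibria (CCE) and Nash equilibria (NE), it ranges over constant maps. For NE, each $\varpi^k$ must be a product distribution.
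\end{defi}

This is the equilibrium notion of \cite{xiong}, and the one targeted by the oracle in the algorithm of \cite{source}. The gaps in \cite{source} are written for Markov policies. Remark~\ref{rem:markov} shows that under the stated hypotheses of that paper our gap controls theirs, and Corollary~\ref{cor:markov} treats Markov equilibria in general.

\section{Robust MARL with Function Approximation}

\textbf{Dual formulation.}
For $\lambda\ge0$ and $\nu\in\mathbb R$, define the dual integrand of agent $i$ by
\[
\psi_{\lambda,\nu}(v)=\inf_{w\ge0}\big\{\nu-\lambda\sigma_i+w(v-\nu)+\lambda\phi(w)\big\}\in[-\infty,\infty).
\]
For $\lambda>0$ it equals $\nu-\lambda\sigma_i-\lambda\phi^\star((\nu-v)/\lambda)$, the negative of the dual loss in \cite{source}. The program \eqref{eq:primal} is finite-dimensional and convex, and $w\equiv1$ is a Slater point. Lagrange duality and the choice $w=1$ in the infimum give
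\begin{equation}\label{eq:dual}
\cR_i(\sQ)=\max_{\lambda\ge0,\,\nu}\E_\sQ\psi_{\lambda,\nu},\qquad \psi_{\lambda,\nu}(v)\le v .
\end{equation}
So the integrand is always bounded above. We impose no bound from below.

\textbf{Function classes.}
For each agent and step, the learner has three finite classes of functions of $x$:
\begin{itemize}
\item a value class $\cF_{i,h}$ with values in $[0,H-h+1]$;
\item an auxiliary class $\cU_{i,h}$ with values in $[0,H]$;
\item a dual class $\cG_{i,h}$ of maps $g=(g^\lambda,g^\nu)$ into $[0,\infty)\times\mathbb R$.
\end{itemize}
Let $\cF_i=\prod_h\cF_{i,h}$. For $f\in\cF_i$ put $V_h^{\pi,f}(s)=\E_{\bm a\sim\pi_h(\cdot|s)}f_h(s,\bm a)$, $V_{H+1}^{\pi,f}=0$ and $J^f(\pi)=\E_{\rho_0}V_1^{\pi,f}$. Let $\cV_{i,h}=\{V_h^{\pi,f}:\pi\in\Pur,\ f\in\cF_i\}$. The dual excess of $g$ is
\[
\ex_g^V(x)=\cR_i(\sQ^V_{h,x})-\E_{\sQ^V_{h,x}}\psi_{g(x)}\in[0,\infty].
\]

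\begin{assu}[Approximate representation]\label{ass:rep}
There is a known $\varepsilon\ge0$ such that the following hold for each agent $i$.
\begin{enumerate}
\item[(i)] For every $\pi\in\Pur$, some $f\in\cF_i$ satisfies $\max_h\|f_h-Q^\pi_{i,h}\|_\infty\le\varepsilon$.
\item[(ii)] For every $h$, every $V\in\cV_{i,h+1}$ and every mixture $\mu$ of $\{\mu_h^\pi\}_{\pi\in\Pur}$, some $u\in\cU_{i,h}$ and $g\in\cG_{i,h}$ satisfy $\E_\mu\big[|u-\cT_{i,h}V|+\ex_g^V\big]\le\varepsilon$.
\end{enumerate}
\end{assu}

Assumptions 1 and 2 of \cite{source} imply this with $\cU=\cF$. Completeness gives (i) and an exact $u$. Their dual assumption covers mixtures, because a mixture of occupancies is the occupancy of a Markov joint policy up to step $h$, while $V$ involves only step $h+1$. We have no counterpart of their Assumption 3.

For $\delta\in(0,1)$, we measure the size of the classes by
\begin{equation}\label{eq:iota}
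\iota_{i,h}=\log\frac{4mH\,|\cF_{i,h}\cup\cU_{i,h}|^2\,|\cG_{i,h}|\,|\cV_{i,h+1}|}{\delta},
\qquad \iota=\max_i\sum_{h=1}^H\iota_{i,h}.
\end{equation}
If $\cU=\cF$ and $\Pur$ is a product over steps, then $\iota\le3\log(|\cF||\cG||\Pur|)+H\log(4mH/\delta)$, where $\cF$ and $\cG$ are the products over agents and steps. For other policy classes, $\log|\Pur|$ may be counted up to $H$ times.

\textbf{Amplification of rare events.}
The following quantity takes over the role of $B$.

\begin{defi}[Amplification factor]
Let $\kappa(1)=1$, and for $p\in(0,1)$ and $t\in(0,1]$ let
\[
\kappa(p)=\max\Big\{q\in[0,1]:\ p\,\phi\Big(\frac qp\Big)+(1-p)\,\phi\Big(\frac{1-q}{1-p}\Big)\le\sigma\Big\},
\qquad
\Phi(t)=\sup_{t\le p\le1}\frac{\kappa(p)}{\sqrt p}.
\]
\end{defi}

We have $\kappa(p)\ge p$ and $1\le\Phi(t)\le t^{-1/2}$. By joint convexity of $D_\phi$, mixing a feasible pair $(p,q)$ with $(1,1)$ keeps it feasible, so $\kappa$ is nondecreasing. Both functions depend only on $(\phi,\sigma)$, so the learner can compute them.

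Let $\angle(\sP,\sQ)=\arccos\sum_v\sqrt{\sP(v)\sQ(v)}$ be the Bhattacharyya angle. We call a pair $b\ge0$, $C\ge4H$ an \emph{envelope} if
\begin{equation}\label{eq:env}
\E_\sP\psi_{g(x)}\le\cR_i(\sQ)+b+C\angle(\sP,\sQ)
\end{equation}
for all $i,h,x$, all $g\in\cG_{i,h}$, all $\sQ=\sQ^V_{h,x}$ with $V\in\cV_{i,h+1}$, and all $\sP\ll\sQ$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lem}[Envelopes]\label{lem:env}
(a) For every $t\in(0,1]$, the pair $b=4H\Phi(t)\sqrt t$, $C=8H\Phi(t)$ is an envelope.
(b) If $\psi_{g(x)}(V(s'))\ge-B$ for all such $g,V,x$ and all $s'$, where $B\ge0$, then $b=0$, $C=4\sqrt{H(H+B)}$ is an envelope.
\end{lem}

\begin{lem}[Power of one bet]\label{lem:power}
Let $(b,C)$ be an envelope, and let $\psi=\psi_{g(x)}$ and $\sQ$ be as in \eqref{eq:env}. For $y\in[-1,H]$ and $0\le\eta\le1/(4H)$, put $M(v)=1+\eta(y-\psi(v))$, with $0\cdot\infty=0$. Then $M\ge1/2$ and
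\[
\E_\sQ\big[M^{-1/2}\big]\le\exp\Big(-\frac\eta2\big(y-\cR_i(\sQ)-b\big)+\frac{\eta^2C^2}4\Big).
\]
\end{lem}

The factor $M$ is the return on a bet against the claim $\cR_i(\sQ)\ge y$, with $\psi$ offered as a certificate. If the certificate is valid, meaning $\E_\sQ\psi\ge y$, then $\E_\sQ M\le1$. If the claim is too large by more than $b$, the lemma shows that small stakes make the wealth grow against \emph{every} certificate. No moment of $\psi$ enters the bound.

\section{Interactive Robust Multi-Agent Learning by Betting}

We now describe {\Algoname} (Robust Bellman Evaluation by Testing). Given an envelope $(b,C)$, it uses
\[
\theta=\frac1{2C^2},\qquad\beta_{i,h}=2\iota_{i,h}+\theta K(2b^2+8H\varepsilon).
\]

\textbf{Betting statistic.}
Take $f,u\in\cF_{i,h}\cup\cU_{i,h}$, $g\in\cG_{i,h}$ and $V\in\cV_{i,h+1}$. The challenger $u$ stakes an amount proportional to $D=(f-u)_+$ against $f$. Its penalized log-wealth before episode $k$ is
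\begin{equation}\label{eq:W}
W^k_{i,h}(f,u;g,V)=\sum_{t<k}\Big\{\log\Big(1+\theta D(x_h^t)\big[f(x_h^t)-r_{i,h}(x_h^t)-\psi_{g(x_h^t)}(V(s_{h+1}^t))\big]\Big)-\frac\theta4D(x_h^t)^2\Big\}.
\end{equation}
Since $\theta D\le1/(4H)$, this is well defined in $(-\infty,\infty]$.

\textbf{Confidence sets.}
We say that $(f,V)$ \emph{passes} at $(i,h,k)$ if
\begin{equation}\label{eq:tests}
\min_{g\in\cG_{i,h}}\max_{u\in\cU_{i,h}}W^k_{i,h}(f,u;g,V)\le\beta_{i,h}
\quad\text{and}\quad
\min_{g\in\cG_{i,h}}\min_{u\in\cU_{i,h}}W^k_{i,h}(u,f;g,V)\ge-\beta_{i,h}.
\end{equation}
The first test asks that $f$ can be defended against all challengers, which limits overestimation. The second asks that $f$ does not lose too much as a challenger, which limits underestimation. Let $\cC_i^k(\pi)$ be the set of $f\in\cF_i$ such that $(f_h,V^{\pi,f}_{h+1})$ passes for every $h$.

\begin{algorithm}[h]
\caption{{\Algoname}}\label{alg}
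\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $\delta$, $\varepsilon$, classes $\cF,\cU,\cG,\Pur$, envelope $(b,C)$
\For{$k=1,\dots,K$}
\State For each $i$ and $\pi\in\Pur$, set $\overline J_i^k(\pi)=\max_{f\in\cC_i^k(\pi)}J^f(\pi)$, or $0$ if the set is empty.
\State Compute an NE, CCE or CE $\varpi^k$ of the finite game with payoffs $(\overline J_i^k)_{i\le m}$.
\State Draw $\pi^k\sim\varpi^k$, run it under $P^\star$, and record $(x_h^k,s_{h+1}^k)_{h\le H}$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{source,xiong}, the algorithm enumerates pure policies and calls an equilibrium oracle. Our guarantees are statistical.

\section{Theoretical Guarantee}

We use the complexity measure of \cite{source}. The training error of $(f,\pi)$ on data from $\pi'$ is
$\cE_i^{\pi'}(f,\pi)=\sum_h\E_{\mu_h^{\pi'}}\big(f_h-\cT_{i,h}V_{h+1}^{\pi,f}\big)^2$.

\begin{defi}[Robust MADC]\label{def:madc}
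Let $d_i\ge1$ be the smallest number such that, for all $n\le K$, all $\omega>0$, and all sequences $f^k\in\cF_i$ and $\pi^k\in\Pur$,
\begin{equation}\label{eq:madc}
\sum_{k=1}^n\big(J^{f^k}(\pi^k)-J_i(\pi^k)\big)\le\frac1\omega\sum_{k=1}^n\sum_{t<k}\cE_i^{\pi^t}(f^k,\pi^k)+\omega d_i+Hd_i .
\end{equation}
Put $d=\sum_id_i$.
\end{defi}

We have absorbed into $d_i$ the absolute constant that multiplies $Hd_i$ in \cite{source}. The definition there uses $n=K$. Under exact realizability this is equivalent, since a short sequence can be padded with true value functions. The algorithm does not need to know $d$.

\begin{thm}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:rep} hold, and consider any of NE, CCE and CE.
\begin{enumerate}
\item[(a)] Let $t=\min\{1,\iota/(HK)\}$. With the envelope of Lemma~\ref{lem:env}(a), Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
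\[
\Reg(K)\le900\,H\,\Phi(t)\sqrt{dK\iota}+100\,HK\sqrt{d\varepsilon}.
\]
\item[(b)] Under the hypothesis and with the envelope of Lemma~\ref{lem:env}(b), the same bound holds with $\sqrt{1+B/H}$ in place of $\Phi(t)$.
\end{enumerate}
\end{thm}

Taking $\delta=1/K$ gives the same order in expectation. The next theorem shows that the first term in (a) cannot be improved for any divergence.

\begin{thm}[Lower bound]\label{thm:lower}
There are universal constants $c_0,c_1>0$ with the following property. Fix any $\phi$, $\sigma>0$, $H\ge2$, $K\ge2$ and $\delta\in(0,1)$, and any numbers
\[
d\ge c_0H\log K,\qquad c_0H\log(HK/\delta)\le\iota\le HK.
\]
There is a family of single-agent games with common classes $\cF=\cU$, $\cG$ and $\Pur$, whose log-size \eqref{eq:iota} is at most $\iota$. Each game satisfies Assumption~\ref{ass:rep} with $\varepsilon=0$ and has robust MADC at most $d$. Every learner suffers, on some game of the family,
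\[
\E\,\Reg(K)\ge c_1\min\Big\{HK,\ H\,\Phi\Big(\frac{\iota}{HK}\Big)\sqrt{dK\iota}\Big\}.
\]
\end{thm}

The Cressie--Read generator of order $\alpha>1$ is $\phi_\alpha(w)=(w^\alpha-\alpha w+\alpha-1)/(\alpha(\alpha-1))$. KL corresponds to $\phi_1(w)=w\log w-w+1$, $\chi^2$ to $2\phi_2$, and TV to $|w-1|/2$.

\begin{cor}[Minimax rates]\label{cor:rates}
For $\varepsilon=0$, $\delta=1/K$ and the range of Theorem~\ref{thm:lower}, the minimax expected regret has the order of the minimum of $HK$ and the last column of Table~\ref{tab:rates}.
\end{cor}

\begin{table}[h]
\centering
\caption{Minimax regret with unrestricted dual losses. The constants are universal in the first row. In the other rows they depend on $\sigma$, and on $\alpha$ where it appears.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Divergence} & \textbf{Order of $\Phi(t)$} & \textbf{Regret}\\
\midrule
$\chi^2$ & $\min\{\sqrt{1+\sigma},\,t^{-1/2}\}$ & $H\sqrt{(1+\sigma)dK\iota}$\\
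Cressie--Read, $\alpha\ge2$ & $1$ & $H\sqrt{dK\iota}$\\
Cressie--Read, $1<\alpha<2$ & $t^{1/2-1/\alpha}$ & $\sqrt{dH}\,(HK)^{1/\alpha}\,\iota^{1-1/\alpha}$\\
KL & $t^{-1/2}/\log(e/t)$ & $\sqrt{dH}\,HK/\log(eHK/\iota)$\\
TV within the nominal support & $t^{-1/2}$ & $HK$\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[Completeness and finiteness]\label{cor:classes}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\phi$ be a positive multiple of $\phi_\alpha$ with $\alpha\ge1$. Suppose that $Q_i^\pi\in\cF_i$ for all $i$ and $\pi\in\Pur$. Suppose also that for each $V$ and $\mu$ in Assumption~\ref{ass:rep}(ii), some $g\in\cG_{i,h}$ has $\E_\mu\ex_g^V=0$. Then Theorem~\ref{thm:upper} holds with $\varepsilon=0$ and
\[
\cU_{i,h}=\big\{r_{i,h}+g^\nu-\alpha\sigma_ig^\lambda\ \text{clipped to }[0,H]:\ g\in\cG_{i,h}\big\}.
\]
\item[(b)] Let possibly infinite classes $\cF=\cU$ and $\cG$ satisfy Assumption~\ref{ass:rep}. Suppose they contain finite $1/K$-nets, for the supremum norm on $\cF_{i,h}$ and for $\sup_{x,v}|\psi_{g(x)}(v)-\psi_{g'(x)}(v)|$ on $\cG_{i,h}$. Then the algorithm run on the nets obeys Theorem~\ref{thm:upper} up to a constant factor, with $\iota$ computed from the nets.
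\end{enumerate}
\end{cor}

The \emph{Markov gap} of a Markov joint policy is the largest gain in $J_i$ that an agent can obtain by a unilateral Markov deviation, or by an action modification in the case of CE.

\begin{cor}[Markov equilibria]\label{cor:markov}
Let $\Pi$ be a finite set of Markov joint policies. Suppose Assumption~\ref{ass:rep} and \eqref{eq:madc} hold with $\Pi$ in place of $\Pur$, the latter with absolute values on the summands of its left side. Let $\Xi$ be the bound of Theorem~\ref{thm:upper} divided by $K$. Then $K$ episodes suffice to estimate $J_i(\pi)$ within $\Xi$ for all $i$ and $\pi\in\Pi$, with probability at least $1-\delta$. If $\Pi$ contains a set $\Pi_0$ and a best deviation of each agent from each member of $\Pi_0$, then on this event one can return a member of $\Pi_0$ whose Markov gap is within $4\Xi$ of the smallest in $\Pi_0$.
\end{cor}

\subsection{Novelties of {\Algoname}}

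\textbf{Algorithm novelties.}
Dual fitted methods first minimize an empirical dual loss and then regress on the result. With unbounded losses, a poor dual function can look good simply because its large losses have not yet occurred. {\Algoname} never estimates the dual function. It uses dual functions only as certificates, and the logarithm in \eqref{eq:W} damps their unbounded side. No truncation level has to be chosen.

\textbf{Technical novelties.}
Lemma~\ref{lem:power} replaces concentration by a change of measure. If a bet fails to grow, tilting $\sQ$ by $1/M$ produces a nearby law under which the certificate is almost valid. Lemma~\ref{lem:env} limits how much the robust mean can differ between nearby laws, by reducing to laws with four atoms. This is why one rare event determines the rate for every $\phi$. The lower bound spreads such events over many steps, which yields the sharp dependence on $H$.

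\subsection{Comparison with Prior Works}

Under the three assumptions of \cite{source}, Theorem~\ref{thm:upper}(b) gives regret of order
\[
\sqrt{H(H+B)\,dK\iota}+HK\sqrt{d\varepsilon}.
\]
The sum $d=\sum_id_i$ appears because the regret maximizes over agents in each episode. The proof in \cite{source} bounds the largest cumulative gap of a single agent. For that quantity our bound holds with $d_{\max}$ in place of $d$ (Appendix~\ref{app:upper}, Step 4).

For $\chi^2$ balls and $\varepsilon=0$, an average gap of $\epsilon$ is reached after $\mathcal O(H^3(1+\sigma)d\iota/\epsilon^2)$ transitions, with no bounded-loss assumption. The corresponding expression in \cite{source} is $\max\{H^2d_{\max}^2,\,H^7(1+\sqrt\sigma)^4\iota\}/\epsilon^2$. For KL balls, Table~\ref{tab:rates} shows that no polynomial sample complexity is possible once that assumption is dropped.

The bound \eqref{eq:source} can be smaller than ours, since it is additive in $d_{\max}$ and $\sqrt\iota$ and pays for $\varepsilon$ only once. Neither feature is attainable.

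\begin{thm}[Lower bound with bounded dual losses]\label{thm:lower2}
Take $m=1$, $H=2$ and TV balls of radius $1/4$. Let $d\ge1$, $\varepsilon\ge0$ and $N\ge\max\{K^2,256\}$. There is a family of games with common classes such that:
\begin{itemize}
\item $|\cF|=|\Pur|=N$, and $\cF$ is complete for all Markov policies;
\item $|\cG|=1$, the dual error is at most $\varepsilon$, and the dual loss is bounded by $1$;
\item \eqref{eq:madc} holds with coefficient $d$ for all sequences of Markov policies.
\end{itemize}
For a universal $c_2>0$, every learner suffers $\E\,\Reg(K)\ge c_2\min\{K,\ \sqrt{dK\log N}+K\sqrt{d\varepsilon}\}$ on some game of the family.
\end{thm}

For $\varepsilon=0$, $\log N\asymp d^2$, $K=d^4$ and $\delta=1/K$, this lower bound has order $d^{7/2}$, while \eqref{eq:source} has order $d^3$. For fixed $d$ and $\varepsilon>0$ with $N=K^2$, it is linear in $K$, while \eqref{eq:source} is sublinear. So \eqref{eq:source} cannot hold in general when values and occupancies are computed from $\rho_0$.

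\begin{rem}[Initial states and Markov gaps]\label{rem:markov}
The proof of Theorem~\ref{thm:upper} is unchanged if an initial state is announced before each episode, provided Assumption~\ref{ass:rep} and Definition~\ref{def:madc} range over these states. Now suppose, as in the statement of \cite{source}, that $\cF$ is finite and complete for \emph{all} Markov policies. The map $\pi\mapsto\cT_{i,h}V_{h+1}^{\pi,f}$ is continuous from a connected set to a finite set, so it is constant. By induction $Q^\pi_{i,1}$ does not depend on $\pi$, and only the first action matters. Let $\Pur_i$ consist of deterministic policies that offer every first action. Then, at a known initial state, the Markov gap of $\E_{\pi\sim\varpi}\pi$ is at most $\Gap(\varpi)$.
\end{rem}

\begin{rem}[TV with a failure state]
Theorem~\ref{thm:upper}(b) uses only \eqref{eq:dual}, the range of $\cR_i$ and the Lipschitz property of $\cT_{i,h}$. It therefore covers TV balls without the support restriction, with $\sigma_i\le1$, when all true and candidate value functions vanish at a failure state. There the integrands are $\min\{v,\nu\}-\sigma_i\nu$ with $\nu\in[0,H]$ \cite{panaganti,lu}. Hence $B=H$, and the first term is $\mathcal O(H\sqrt{dK\iota})$ with no separate coverage coefficient.
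\end{rem}

\section{Conclusion}

For given robust MADC and class size, the minimax regret of online DRMGs is $H\sqrt{dK\iota}$ multiplied by the amplification factor $\Phi(\iota/(HK))$, capped at $HK$. One algorithm attains this rate for every $\phi$-divergence, without bounded dual losses. Some questions remain open. We take the robust MADC as given, and it can itself be large. The misspecification term is proved tight only for one divergence at $H=2$. For general Markov equilibria we obtain a sample complexity under a two-sided coefficient, but no regret bound.

\appendix

\section{Proofs of Lemmas \ref{lem:env} and \ref{lem:power}}\label{app:lemmas}

We drop the agent index and write $\vartheta=\angle(\sP,\sQ)$. Note that $\|\sqrt\sP-\sqrt\sQ\|_2=2\sin(\vartheta/2)\le\vartheta$.

\begin{proof}[Proof of Lemma~\ref{lem:env}(a)]
By \eqref{eq:dual}, it suffices to prove $\cR(\sP)-\cR(\sQ)\le4H\Phi(t)(\sqrt t+2\vartheta)$.

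\medskip\noindent\textbf{Step 1: Move the adversary from $\sQ$ to $\sP$.}
Let $w$ attain $\cR(\sQ)$. On the support of $\sQ$ put $z=(1-\sP/\sQ)_+\in[0,1]$. Since $z\le2(1-\sqrt{\sP/\sQ})_+$, we have $\E_\sQ z^2\le4\vartheta^2$. Define $\tilde w$ on the support of $\sP$ by
\[
\tilde w\,\sP=w\min\{\sP,\sQ\}+(\sP-\sQ)_+=w\sQ-wz\sQ+(\sP-\sQ)_+ .
\]
At each point, $\tilde w$ is a convex combination of $w$ and $1$. As $\phi\ge0$ and $\phi(1)=0$,
\[
\E_\sP\phi(\tilde w)\le\sum_v\min\{\sP(v),\sQ(v)\}\,\phi(w(v))\le\sigma_i .
\]
The measure $\tilde w\sP$ has mass $1-\E_\sQ[wz]+\E_\sQ z$, and it integrates $v$ to at most $\cR(\sQ)+H\E_\sQ z$.

If the mass exceeds one, move $\tilde w$ toward $\min\{\tilde w,1\}$ until the mass is one. This does not increase the integral of $v$. If the mass is below one, move $\tilde w$ toward $\max\{\tilde w,1\}$ instead. This adds at most $H(\E_\sQ[wz]-\E_\sQ z)$ to the integral. Neither move increases the divergence, because $\phi$ is convex and minimal at $1$. Hence
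\begin{equation}\label{eq:transport}
\cR(\sP)-\cR(\sQ)\le H\max\{\E_\sQ z,\ \E_\sQ[wz]\}.
\end{equation}

\medskip\noindent\textbf{Step 2: Reduce to four atoms.}
Keep the numbers $w_v,z_v$ fixed, and maximize $\sum_vq_vw_vz_v$ over vectors $q\ge0$ subject to
\[
\sum_vq_v=1,\qquad\sum_vq_vw_v=1,\qquad\sum_vq_v\phi(w_v)\le\sigma,\qquad\sum_vq_vz_v^2\le4\vartheta^2 .
\]
The vector $q=\sQ$ is feasible. This linear program has a bounded feasible set and four constraints besides nonnegativity, so some maximizer $q$ has at most four nonzero coordinates.

Consider one of them. Merging the other atoms by Jensen's inequality gives $q_vw_v\le\kappa(q_v)$. Also $z_v\le\min\{1,2\vartheta/\sqrt{q_v}\}$. If $q_v\ge t$, then $q_vw_vz_v\le2\vartheta\Phi(t)$. If $q_v<t$, then $q_vw_vz_v\le\kappa(t)\le\Phi(t)\sqrt t$. Therefore $\E_\sQ[wz]\le4\Phi(t)(\sqrt t+2\vartheta)$. The same bound holds for $\E_\sQ z\le2\vartheta$, and \eqref{eq:transport} finishes the proof.
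\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}(b)]
Let $Y=H-\psi_{g(x)}$, which lies in $[0,H+B]$ on the support of $\sQ$. Let $a=H-\cR(\sQ)\in[0,H]$. By \eqref{eq:dual}, $a\le\E_\sQ Y$. The triangle inequality in $\ell_2$ gives
\[
\sqrt a-\sqrt{\E_\sP Y}\le\big\|\sqrt Y(\sqrt\sQ-\sqrt\sP)\big\|_2\le\sqrt{H+B}\,\vartheta .
\]
If $a-\E_\sP Y$ is positive, multiply by $\sqrt a+\sqrt{\E_\sP Y}\le2\sqrt H$. In either case,
$\E_\sP\psi_{g(x)}-\cR(\sQ)=a-\E_\sP Y\le2\sqrt{H(H+B)}\,\vartheta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
We may assume $\eta>0$. Since $\psi\le H$, we have $M\ge1-2H\eta\ge1/2$. Let $Z=\E_\sQ[1/M]$. If $Z=0$, the left side vanishes. Otherwise define the law $\sP=\sQ/(ZM)$, which is supported where $\psi$ is finite. Then
\begin{equation}\label{eq:tilt}
\E_\sQ[M^{-1/2}]=\sqrt Z\cos\vartheta,\qquad \frac1Z\ge\E_\sP M=1+\eta(y-\E_\sP\psi).
\end{equation}
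Put $\bar\psi=\max\{\E_\sP\psi,0\}\in[0,H]$ and $\zeta=\eta(y-\bar\psi)$. Then $1/Z\ge1+\zeta$ and $|\zeta|\le2H\eta\le1/2$. By \eqref{eq:env} and $\cR(\sQ)\ge0$, we have $\bar\psi\le\cR(\sQ)+b+C\vartheta$. Using $\log(1+\zeta)\ge\zeta-\zeta^2$ and $\log\cos\vartheta\le-\vartheta^2/2$ in \eqref{eq:tilt},
\[
\log\E_\sQ[M^{-1/2}]\le-\frac\eta2\big(y-\cR(\sQ)-b\big)+2H^2\eta^2+\frac{\eta C\vartheta}2-\frac{\vartheta^2}2 .
\]
The last two terms sum to at most $\eta^2C^2/8$, and $2H^2\le C^2/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We show that for any envelope, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\Reg(K)\le100R,\qquad R:=\sqrt{dK\,(C^2\iota+HKb^2+H^2K\varepsilon)}.
\end{equation}
In case (a), $C^2\iota+HKb^2\le80H^2\Phi(t)^2\iota$. In case (b), this quantity equals $16H(H+B)\iota$. So \eqref{eq:master} implies the theorem.

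In Steps 1--3 we fix $(i,h)$ and drop these indices. For a function $F$ of $x$, write $\langle F\rangle_k=\sum_{t<k}\E_{\mu_h^{\pi^t}}F$.

\medskip\noindent\textbf{Step 1: Two deviation inequalities.}
Fix $(f,u,g,V)$. Let $D=(f-u)_+$, and let $\ell$ be one summand of \eqref{eq:W}. We use the elementary bound
\begin{equation}\label{eq:elem}
e^{a-a'}=e^{-a'}+e^{-a'}(e^a-1)\le1-a'/2+2a\qquad(a,a'\in[0,1]).
\end{equation}
It applies below because $f$, $u$ and $\cT V$ take values in $[0,H]$ and $\theta H^2\le1$.

Conditionally on $x$, the definition of the dual excess gives
\[
\E[e^{\ell}\mid x]=e^{-\theta D^2/4}\big(1+\theta D(f-\cT V+\ex_g^V)\big)
\le1-\frac\theta8D^2+\theta H\big(|f-\cT V|+\ex_g^V\big).
\]
For the other tail, apply Lemma~\ref{lem:power} with $\eta=\theta D$ and $y=f-r$. Since $\eta^2C^2/4=\theta D^2/8$ and $D(f-u)=D^2$,
\begin{align*}
\log\E[e^{-\ell/2}\mid x]
&\le\theta\Big[\frac{D^2}4-\frac D2(f-\cT V-b)\Big]
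=\theta\Big[-\frac{D^2}4+\frac D2(b+\cT V-u)\Big]\\
&\le\theta\Big[-\frac{D^2}8+b^2+(u-\cT V)^2\Big].
\end{align*}
By \eqref{eq:elem}, $\E[e^{-\ell/2}\mid x]\le e^{\theta b^2}\big(1-\frac\theta{16}D^2+2\theta H|u-\cT V|\big)$.

Given the earlier episodes and $\pi^t$, the pair $x_h^t$ has law $\mu_h^{\pi^t}$. Average the two bounds over this law, use $1+a\le e^a$, and apply Lemma~\ref{lem:ville} at level $e^{-\iota_{i,h}}$. By \eqref{eq:iota} and a union bound, with probability at least $1-\delta/2$ the following hold for all $i,h,k$ and all $(f,u,g,V)$:
\begin{align}
W^k(f,u;g,V)&\le-\frac\theta8\big\langle(f-u)_+^2\big\rangle_k+\theta H\big\langle|f-\cT V|+\ex_g^V\big\rangle_k+\iota_{i,h},\label{eq:U}\\
W^k(f,u;g,V)&\ge\frac\theta8\big\langle(f-u)_+^2\big\rangle_k-2\theta Kb^2-4\theta H\big\langle|u-\cT V|\big\rangle_k-2\iota_{i,h}.\label{eq:L}
\end{align}
We work on this event. For each $V$ and $k$, Assumption~\ref{ass:rep}(ii), applied to the average of the past occupancies, provides $(u^\star,g^\star)$ with
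\begin{equation}\label{eq:star}
\big\langle|u^\star-\cT V|+\ex_{g^\star}^V\big\rangle_k\le K\varepsilon .
\end{equation}
This pair depends on the data, which is harmless because \eqref{eq:U} and \eqref{eq:L} are uniform.

\medskip\noindent\textbf{Step 2: Optimism.}
Suppose $\|f-\cT V\|_\infty\le2\varepsilon$. By \eqref{eq:U} and \eqref{eq:star}, $W^k(f,u;g^\star,V)\le3\theta HK\varepsilon+\iota_{i,h}\le\beta$ for every $u$. By \eqref{eq:L} with $f$ and $u$ exchanged, $W^k(u,f;g,V)\ge-\beta$ for every $u$ and $g$. So $(f,V)$ passes.

The function in Assumption~\ref{ass:rep}(i) has residuals at most $2\varepsilon$ at every step, because $\cT$ is $1$-Lipschitz. It therefore belongs to $\cC_i^k(\pi)$, and
\begin{equation}\label{eq:opt}
\overline J_i^k(\pi)\ge J_i(\pi)-\varepsilon\qquad\text{for all }i,k,\pi.
\end{equation}

\medskip\noindent\textbf{Step 3: Functions that pass have small training error.}
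Let $(f,V)$ pass, and let $g$ attain the minimum in the first test of \eqref{eq:tests}. Combining $W^k(f,u^\star;g,V)\le\beta$ with \eqref{eq:L} and \eqref{eq:star} gives
$\frac\theta8\langle(f-u^\star)_+^2\rangle_k\le2\beta$.
Combining $W^k(u^\star,f;g^\star,V)\ge-\beta$ with \eqref{eq:U} and \eqref{eq:star} gives
$\frac\theta8\langle(u^\star-f)_+^2\rangle_k\le2\beta$.
Hence
\[
\big\langle(f-\cT V)^2\big\rangle_k\le\frac{64\beta}\theta+2HK\varepsilon\le\frac{65\beta}\theta\le520\,(C^2\iota_{i,h}+Kb^2+HK\varepsilon).
\]
Summing over $h$, every $f\in\cC_i^k(\pi)$ satisfies
\begin{equation}\label{eq:train}
\sum_{t<k}\cE_i^{\pi^t}(f,\pi)\le\Lambda:=520\,(C^2\iota+HKb^2+H^2K\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 4: From training error to regret.}
Let $i_k$ be the agent attaining $\Gap(\varpi^k)$. It is determined before $\pi^k$ is drawn. Put
\[
X_k=\big(\overline J^k_{i_k}(\pi^k)-J_{i_k}(\pi^k)\big)_+\in[0,H],
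\]
and let $\E_k$ denote expectation over the draw of $\pi^k$. By \eqref{eq:opt} and the equilibrium property of $\varpi^k$, for every admissible $\varsigma$,
\[
\E_{\varpi^k}J_i(\varsigma(\pi_i),\pi_{-i})\le\varepsilon+\E_{\varpi^k}\overline J^k_i(\varsigma(\pi_i),\pi_{-i})\le\varepsilon+\E_{\varpi^k}\overline J^k_i(\pi).
\]
Thus $\Gap(\varpi^k)\le\varepsilon+\E_kX_k$. Since $\E_ke^{-X_k/H}\le\exp(-\E_kX_k/(2H))$, Lemma~\ref{lem:ville} gives, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:chernoff}
\sum_k\E_kX_k\le2\sum_kX_k+2H\log(2/\delta).
\end{equation}

For each agent $i$, apply \eqref{eq:madc} to the subsequence of episodes with $i_k=i$ and $X_k>0$, taking $f^k$ to attain $\overline J_i^k(\pi^k)$. The training error on a subsequence is at most the full training error in \eqref{eq:train}. The subsequences are disjoint, so $\sum_kX_k\le K\Lambda/\omega+\omega d+Hd$ for every $\omega>0$. Optimizing $\omega$ yields
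\[
\Reg(K)\le4\sqrt{dK\Lambda}+2Hd+2H\log(2/\delta)+K\varepsilon .
\]
If $d>K$, $\iota>K$ or $\varepsilon>1$, then $R\ge HK$ and \eqref{eq:master} is trivial. Otherwise the last three terms are at most $R/2$, $R/2$ and $R$. The first term equals $4\sqrt{520}\,R\le92R$. This proves \eqref{eq:master}.

To bound the cumulative gap of each single agent, take $i_k\equiv i$ and use \eqref{eq:chernoff} at level $\delta/(2m)$. Since $\log(2m/\delta)\le\iota$, this gives the same bound with $d_i$ in place of $d$. \qed

\section{Proof of Theorem \ref{thm:lower}}

The game is a chain of blocks. Each block hides one good action among exponentially many, as in \cite{du}. A wrong guess also mispredicts which states carry a small risk of failure. Robustness amplifies this into a large Bellman error, which keeps the robust MADC small. The learner, however, sees too few failures to identify the action.

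\medskip\noindent\textbf{Step 1: Parameters.}
Let $t=\iota/(HK)$ and $\chi=\iota/(1024K)$. Choose $p\in[t,1]$ such that $\gamma:=\kappa(p)$ satisfies $\gamma/\sqrt p\ge\Phi(t)/2$. Set
\[
n=\min\Big\{\Big\lceil\frac\chi p\Big\rceil,\Big\lceil\frac1{2\gamma}\Big\rceil\Big\},\quad
\tau=\min\Big\{1,\frac\chi p\Big\},\quad
\Delta=\min\Big\{\frac1{2n},\frac\gamma{64}\sqrt{\frac{\tau d}n}\Big\},\quad
N=\big\lfloor e^{\iota/(32n)}\big\rfloor .
\]
Since $\chi/p\le H/1024$, we have $n\le H/2$ and $L:=H-2n+1\ge H/2$. Moreover,
\begin{equation}\label{eq:params}
(n-1)p\le(n-1)\gamma\le\tfrac12,\qquad(1-\Delta)^n\ge\tfrac12,\qquad n\tau p\le2\chi .
\end{equation}
For $c_0$ large enough, $N\ge\max\{K^2,2n,256\}$ and $\log N\ge\iota/(64n)$. The last inequality in \eqref{eq:params} then gives $K\tau p\le\frac18\log N$.

If $n=\lceil\chi/p\rceil$, then $\tau n\ge\chi/p$, so $\gamma\sqrt{\tau dn}\ge\Phi(t)\sqrt{d\chi}/2$. Otherwise $\tau=1$ and $n\ge1/(2\gamma)$, so $d\ge n$ gives $\gamma\sqrt{\tau dn}\ge1/2$. In both cases,
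\begin{equation}\label{eq:nDelta}
n\Delta\ge2^{-12}\min\big\{1,\ \Phi(t)\sqrt{d\iota/K}\big\}.
\end{equation}

\medskip\noindent\textbf{Step 2: The games.}
The action set is $[N]$, and the games are indexed by $j\in[N]^n$. Let $\xi$ be the law on $\{0,1\}^N$ of a vector that is uniform with probability $\tau$ and zero otherwise. The states are counters $c$, pairs $(c,y)$ with $y\in\{0,1\}^N$, and an absorbing failure state $\bot$. The initial state is $(0,y)$ with $y\sim\xi$.
\begin{itemize}
\item At step $2l-1$, for $l\le n$, action $a$ in state $(c,y)$ leads to $\bot$ with probability $p\,y_{j_l}$. Otherwise it leads to the counter $c+\one\{a\ne j_l\}$.
\item At step $2l$, for $l<n$, the counter $c$ leads to $(c,y)$ with a fresh $y\sim\xi$.
\item At each of the $L$ steps $2n,\dots,H$, the counter $c$ stays fixed and pays $(1-\Delta)^c$.
\end{itemize}
All other rewards are zero. At step $2l-1$ we only use $c\le l-1$, and at step $2l$ only $c\le l$. A state that does not belong to a step leads to $\bot$. All functions below vanish at such states and at $\bot$.

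The pure policies are the action sequences $\pi=(a_1,\dots,a_n)$, where $a_l$ is played at step $2l-1$ and action $1$ at all other steps. Let $\varrho\ge1-\gamma$ be the robust mean of $1-\gamma y_1$ under $\xi$. By symmetry it is the same for every coordinate of $y$, and $\varrho^{n-1}\ge1/2$ by \eqref{eq:params}. A law with mass $p$ at $0$ and $1-p$ at $v$ has robust mean $(1-\gamma)v$. Since $\cR$ is positively homogeneous,
\begin{equation}\label{eq:J}
J(\pi)=J^\star\prod_{l=1}^n(1-\Delta)^{\one\{a_l\ne j_l\}},\qquad J^\star=(1-\tau\gamma/2)L\varrho^{n-1}\ge H/8 .
\end{equation}

\medskip\noindent\textbf{Step 3: The classes.}
Let $\mathcal W_l=\{L\varrho^{n-l}(1-\Delta)^e:e=0,\dots,n-l\}\subset[L/4,L]$. For $l\le n$ put
\begin{align*}
\cF_{2l}&=\big\{(c,a)\mapsto v(1-\Delta)^c:\ v\in\mathcal W_l\big\},\\
\cF_{2l-1}&=\big\{(c,y,a)\mapsto v(1-\Delta)^{c+\one\{a\ne j'\}}(1-\gamma y_{j'}):\ v\in\mathcal W_l,\ j'\in[N]\big\}.
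\end{align*}
For $h>2n$, let $\cF_h$ contain only the true value function, which does not depend on $j$.

The backup of the member $v$ of $\cF_{2l}$ is the member $(v,j_l)$ of $\cF_{2l-1}$. For $l<n$, the backup under $\pi$ of the member $(v,j')$ of $\cF_{2l+1}$ is the member $\varrho v(1-\Delta)^{\one\{a_{l+1}\ne j'\}}$ of $\cF_{2l}$. So $\cF$ is complete, and hence realizable, in every game.

Let $\cG_h$ contain one pointwise optimal dual function for each $V\in\cV_{h+1}$ and each possible step-$h$ kernel. Then Assumption~\ref{ass:rep} holds with $\varepsilon=0$. For $h<2n$, each of $\cF_h$, $\cG_h$ and $\cV_{h+1}$ has at most $2nN\le N^2$ elements. For $h\ge2n$ they are singletons. The log-size is thus at most $16n\log N+H\log(4H/\delta)\le\iota$.

\medskip\noindent\textbf{Step 4: The robust MADC.}
Let $f$ have scalars $v_1,\dots,v_{2n}$ and indices $j'_1,\dots,j'_n$. Put $I_l=\one\{j'_l\ne j_l\}$, and fix $\pi$. Define
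\[
z_{2l-1}=\big(|v_{2l-1}-v_{2l}|-L\Delta I_l\big)_+\quad(l\le n),\qquad
z_{2l}=\big|v_{2l}-\varrho v_{2l+1}(1-\Delta)^{\one\{a_{l+1}\ne j'_{l+1}\}}\big|\quad(l<n).
\]
Telescope the scalars from $v_1$ to $v_{2n}=L$. All multipliers are at most one, so $J^f(\pi)$ is within $\sum_hz_h+L\Delta\sum_lI_l$ of the expression \eqref{eq:J} with $j'$ in place of $j$. Replacing $j'$ by $j$ changes that expression by at most $L\Delta\sum_lI_l$. Hence
\begin{equation}\label{eq:pred}
J^f(\pi)-J(\pi)\le S+2L\Delta\sum_lI_l,\qquad S:=\sum_{h<2n}z_h .
\end{equation}

Next we bound the training error under an arbitrary $\pi'\in\Pur$. Let $T_h$ be its step-$h$ part. By \eqref{eq:params}, the state at a step $h<2n$ differs from $\bot$ with probability at least $1/2$, and the powers of $1-\Delta$ that occur are at least $1/2$. Away from $\bot$ we have three estimates.
\begin{itemize}
\item At step $2l$, the residual has absolute value at least $z_{2l}/2$.
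\item At step $2l-1$, the event $y_{j_l}=y_{j'_l}=0$ has probability at least $1/4$. On it, the residual has absolute value at least $z_{2l-1}/2$.
\item Suppose $I_l=1$. Condition on $y$ being drawn uniformly, and on all of its coordinates except $y_{j'_l}$. The residual at step $2l-1$ then takes two equally likely values that are at least $\gamma L/8$ apart.
\end{itemize}
Consequently
\begin{equation}\label{eq:T}
T_h\ge z_h^2/32\quad(h<2n),\qquad T_{2l-1}\ge\tau\gamma^2L^2I_l/512 .
\end{equation}

Now take a sequence $(f^k,\pi^k)$ of length at most $K$, and let $\mathsf T$ be the double sum in \eqref{eq:madc}. The term $k=1$ contributes at most $H$ to the left side. By \eqref{eq:T} and Cauchy--Schwarz, $(S^k)^2\le64n\,\cE^{\pi'}(f^k,\pi^k)$ for every $\pi'$. The AM--GM inequality gives
\[
\sum_{k\ge2}S^k\le\sum_{k\ge2}\Big(\frac{(k-1)(S^k)^2}{128n\omega}+\frac{32n\omega}{k-1}\Big)\le\frac{\mathsf T}{2\omega}+32n\omega(1+\log K).
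\]
Let $M_l=\sum_{k\ge2}I_l^k$. Then $\sum_k(k-1)I_l^k\ge M_l^2/2$, so \eqref{eq:T} also gives
\[
2L\Delta\sum_lM_l\le\sum_l\Big(\frac{\tau\gamma^2L^2M_l^2}{2048\,\omega}+\frac{2048\,\omega\Delta^2}{\tau\gamma^2}\Big)\le\frac{\mathsf T}{2\omega}+\frac{\omega d}2 .
\]
For $c_0$ large enough, $32n(1+\log K)\le d/2$. With \eqref{eq:pred}, this proves \eqref{eq:madc} with coefficient $d$.

\medskip\noindent\textbf{Step 5: The good actions are not found.}
Fix a learner, a block $l$, and all coordinates of $j$ except $j_l$. Let $A_a$ be the event that some $\pi^k$, $k\le K$, prescribes action $a$ in block $l$. Let $\mathbb P_a$ be the law of the interaction when $j_l=a$ and block $l$ is modified so that every action increments the counter. The modified and original games agree until $a$ is first prescribed in block $l$. So they give $A_a$ the same probability.

Let $\mathbb P_0$ be the law for the modified game in which block $l$ instead fails with probability $(p/2)\one\{y\ne0\}$. For $e\in\{0,1\}$,
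\[
\KL\big(\Ber(pe)\,\|\,\Ber(p/2)\big)\le\frac{(p/2)^2}{(p/2)(1-p/2)}\le p .
\]
By the chain rule, $\KL(\mathbb P_a\|\mathbb P_0)\le K\tau p\le\frac18\log N$. Lemma~\ref{lem:fano} now shows that, for uniformly random $j$, the action $j_l$ is never prescribed in block $l$ with probability at least $1/2$.

By \eqref{eq:J} and $n\Delta\le1/2$, a policy with $e$ wrong actions has gap $J^\star(1-(1-\Delta)^e)\ge He\Delta/16$. With one agent, $\Gap(\varpi^k)$ is the conditional expectation of the gap of $\pi^k$. Summing over blocks and episodes, the expected regret averaged over $j$ is at least $HKn\Delta/32$. Together with \eqref{eq:nDelta}, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower2}}

The product form of the first term is familiar from contextual bandits \cite{agarwal}. For the second term we hide a random subset of a large state space, as in \cite{foster}.

\medskip\noindent\textbf{Step 1: The games.}
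Let $\tau=\min\{\frac12,\max\{\frac{\log N}{8K},\varepsilon\}\}$ and $\Delta=\min\{\frac14,\frac18\sqrt{\tau d}\}$. The first state is $(e,y)$, where $e\sim\Ber(\tau)$ and $y$ is independent and uniform on $\{0,1\}^N$. It pays nothing. The second state is a number in $\{0,\frac14,1\}$, which is also its reward. The pure policies play a fixed action $a\in[N]$. Put
\[
\sQ_1=\Ber(\tfrac12),\qquad\sQ_1'=\delta_{1/4},\qquad\sQ_0=\tfrac12(\sQ_1+\sQ_1').
\]
Their robust means are $\frac14$, $\frac14$ and $\frac18$. In game $j\in[N]$, the second state has law $\Ber(\frac12+\Delta\one\{a=j\})$ if $e=0$, and law $\sQ_{y_j}$ if $e=1$. When $\varepsilon>\frac{\log N}{8K}$, the games are further indexed by a set $Y\subseteq\{0,1\}^N$. At states $(1,y)$ with $y\in Y$, we then use $\sQ_1'$ in place of $\sQ_1$.

\medskip\noindent\textbf{Step 2: The assumptions.}
The first-step value function $f^j$ depends neither on $Y$ nor on the policy. Take $\cF_1=\{f^j\}_{j\le N}$, and let $\cF_2$ contain only the reward. This class is complete for all Markov policies.

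At step 1 use the constant dual pair $(\lambda,\nu)=(1,\frac12)$, for which $\psi(v)=v-\frac14$ on $[0,1]$. It is optimal for every law above except $\sQ_1'$, where its excess is $\frac14$. The dual error is therefore zero when $Y$ is absent, and at most $\tau/4\le\varepsilon$ otherwise. At step 2 use the pair $(0,0)$, for which $\psi\equiv0$. Both integrands are bounded by $1$.

Under any Markov policy, a wrong hypothesis $f^{j'}$ has prediction error at most $\Delta$, because its errors on $\{e=1\}$ average to zero. Its training error is at least $\tau/128$. Suppose that $M$ of the hypotheses with $k\ge2$ are wrong. Then the double sum in \eqref{eq:madc} is at least $\tau M^2/256$, and
\[
M\Delta\le\frac{\tau M^2}{256\,\omega}+\frac{64\,\omega\Delta^2}\tau\le\frac{\tau M^2}{256\,\omega}+\omega d .
\]
The term $k=1$ is at most $Hd$, so \eqref{eq:madc} holds.

\medskip\noindent\textbf{Step 3: The regret.}
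Let $A_j$ be the event that action $j$ is ever played. Let $\mathbb P_j$ be the law of the interaction in game $j$ with $\Delta$ replaced by $0$. This replacement does not change the probability of $A_j$. Let $\mathbb P_0$ be the law when, in addition, every state with $e=1$ uses $\sQ_0$.

If $\varepsilon\le\frac{\log N}{8K}$, then $\KL(\mathbb P_j\|\mathbb P_0)\le K\tau\log2\le\frac18\log N$, and Lemma~\ref{lem:fano} applies. Otherwise, average $\mathbb P_j$ over a uniformly random set $Y$. If the $K$ vectors $y$ are distinct, the outcomes at states with $e=1$ are independent with law $\sQ_0$. Hence
\[
\frac1N\sum_j\mathbb P_j(A_j)\le\frac1N\sum_j\mathbb P_0(A_j)+K^22^{-N}\le\frac KN+K^22^{-N}\le\frac12 .
\]
In both cases, for a uniformly random game, action $j$ is never played with probability at least $1/2$. Every other action has gap $(1-\tau)\Delta\ge\Delta/2$. So the expected regret is at least $K\Delta/4$ in some game. \qed

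\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to evaluate $\Phi$.

\emph{$\chi^2$.} Here $\kappa(p)=\min\{1,p+\sqrt{\sigma p(1-p)}\}$. Cauchy--Schwarz gives $\kappa(p)/\sqrt p\le\sqrt{1+\sigma}$. Also $\kappa(p)=1$ for $p\ge1/(1+\sigma)$. So $\Phi(t)=\min\{\sqrt{1+\sigma},t^{-1/2}\}$.

\emph{Cressie--Read.} A feasible $q$ satisfies $q^\alpha p^{1-\alpha}\le1+\alpha(\alpha-1)\sigma$. Conversely, for $q\ge p$ the divergence is at most $q^\alpha p^{1-\alpha}/(\alpha(\alpha-1))+q\,\phi_\alpha(0)$. So $q=\max\{p,cp^{1-1/\alpha}\}$ is feasible for a small $c=c(\alpha,\sigma)>0$. Thus $\kappa(p)\asymp p^{1-1/\alpha}$.

\emph{KL.} For $q\ge p$, the divergence lies between $q\log(1/p)-\log2$ and $q\log(1/p)$. Thus $\kappa(p)\asymp1/\log(e/p)$. The function $p^{-1/2}/\log(e/p)$ decreases on $(0,1/e]$ and has order one on $[1/e,1]$.

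\emph{TV.} Here $\kappa(p)=\min\{1,p+\sigma\}\asymp1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
(a) We claim that every maximizer in \eqref{eq:dual} satisfies $\cR_i(\sQ)=\nu-\alpha\sigma_i\lambda$. The product $\sigma_i\lambda$ is unchanged when $\phi$ and $\sigma_i$ are rescaled together, so take $\phi=\phi_\alpha$.

If $\lambda=0$, then $\psi$ takes only the values $\nu$ and $-\infty$, so $\cR_i(\sQ)=\nu$. If $\lambda>0$, put $y=(\nu-v)/\lambda$ and $w=(\phi^\star)'(y)$. Explicitly, $w=(1+(\alpha-1)y)_+^{1/(\alpha-1)}$ for $\alpha>1$, and $w=e^y$ for $\alpha=1$. In both cases,
\[
\phi^\star(y)=\frac{w^\alpha-1}\alpha=(\alpha-1)\phi(w)+w-1 .
\]
Stationarity in $\nu$ gives $\E_\sQ w=1$, and stationarity in $\lambda$ gives $\E_\sQ\phi(w)=\sigma_i$. Hence $\cR_i(\sQ)=\nu-\lambda\sigma_i-\lambda(\alpha-1)\sigma_i$, as claimed. If $\E_\mu\ex_g^V=0$, the element of $\cU_{i,h}$ built from $g$ therefore equals $\cT_{i,h}V$ on the support of $\mu$. So Assumption~\ref{ass:rep} holds with $\varepsilon=0$.

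(b) The nets are subclasses, so the robust MADC does not increase. They satisfy Assumption~\ref{ass:rep} with $\varepsilon+2/K$, which we give to the algorithm as input. The additional regret is at most $100H\sqrt{2dK}$, which the first term absorbs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Let $w_k$ be the maximum of $J^f(\pi)-J^{f'}(\pi)$ over $i$, $\pi\in\Pi$ and $f,f'\in\cC_i^k(\pi)$. In episode $k$, run a maximizing policy. Steps 1--3 of Appendix~\ref{app:upper} hold for any rule of selecting policies.

One of the two maximizing hypotheses has absolute prediction error at least $w_k/2$. Splitting the episodes by agent as in Step 4, the two-sided form of \eqref{eq:madc} gives $\sum_kw_k\le4\sqrt{dK\Lambda}+2Hd$. Choose the episode with the smallest $w_k$, and use $\overline J_i^k$ as the estimate. By Step 2, every confidence set contains a hypothesis whose value is $\varepsilon$-accurate. So all errors are at most $\min\{H,w_k+\varepsilon\}\le100R/K\le\Xi$.

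Estimate the Markov gap of $\pi\in\Pi_0$ by maximizing the estimated gain over its unilateral deviations in $\Pi$. The error is at most $2\Xi$. A minimizer of the estimated gap is therefore within $4\Xi$ of the best.
\end{proof}

\section{Technical Lemmas}

\begin{lem}[Ville's inequality]\label{lem:ville}
Let $X_t\in[-\infty,\infty]$ be adapted to a filtration $(\mathcal H_t)$. Let $c_t\in(-\infty,\infty]$ be predictable, with $\E[e^{X_t}\mid\mathcal H_{t-1}]\le e^{c_t}$. With probability at least $1-\delta$, every $k$ with $\sum_{t\le k}c_t<\infty$ satisfies $\sum_{t\le k}X_t\le\sum_{t\le k}c_t+\log(1/\delta)$.
\end{lem}

\begin{proof}
Consider $\prod_{t\le k}e^{X_t-c_t}$, set to zero from the first time that $c_t=\infty$. It is a nonnegative supermartingale that starts at one. It ever exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

\begin{lem}[Fano's inequality for events; cf.\ \cite{fano}]\label{lem:fano}
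Let $N\ge\max\{K^2,256\}$, and let $A_1,\dots,A_N$ be events of which at most $K$ occur together. If $\KL(\mathbb P_a\|\mathbb P_0)\le\frac18\log N$ for all $a\in[N]$, then $\frac1N\sum_a\mathbb P_a(A_a)\le\frac12$.
\end{lem}

\begin{proof}
Let $\bar p=\frac1N\sum_a\mathbb P_a(A_a)$ and $\bar q=\frac1N\sum_a\mathbb P_0(A_a)$. Then $\bar q\le K/N\le N^{-1/2}$. Data processing and joint convexity give
\[
\tfrac18\log N\ge\KL\big(\Ber(\bar p)\,\|\,\Ber(\bar q)\big)\ge\tfrac{\bar p}2\log N-\log2 .
\]
Since $\log N\ge8\log2$, the claim follows.
\end{proof}

\end{document}
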